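# WHICH ROLLOUT FILTERS PRESERVE LEARNING? A CONVERSE TO THE POLICY-GRADIENT THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rollout filter can be audited by comparing its gradient with the full-group gradient at a frozen policy. We determine which filters preserve learning once the policy moves. Our main theorem covers every rule that assigns bounded weights to a group of responses using their rewards and score gradients, including randomized and discontinuous rules. One possibility is that the rule's conditional mean is a policy gradient for some group reward, with a leave-one-out baseline. Otherwise, for every $\varepsilon>0$, there is a finite environment in which the rule drives expected reward to at most $\varepsilon$ from every initialization, while policy-gradient training reaches $1-\varepsilon$. For binary rewards and recomputed advantages, a nontrivial gradient-matching filter avoids this collapse exactly when its conditional mean is a reward-determined multiple of the full-group gradient. Reward-only filters pass this test, whereas cosine and minimum-error selection fail it. We also construct an exactly unbiased gradient-aware filter whose worst-case error on reward-balanced groups, at half retention, asymptotically equals that of the best subset.

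## 1 INTRODUCTION

Reinforcement learning with verifiable rewards (RLVR) samples a group of responses and moves the policy along a weighted sum of their score gradients. GRPO takes the weights from standardized rewards (Shao et al., 2024). Filters such as CPPO and PODS use the rewards to discard part of the group before the update (Lin et al., 2025; Xu et al., 2026).

Anonymous (2026) studies whether filtering preserves the learning signal through an audit of frozen groups. The audit measures $R=\|g_S-g_F\|^2/\|g_F\|^2$, where $g_S$ and $g_F$ are the subset and full-group gradients. Its joint-error selector minimizes a sketch of $R$ and lowers the error by 66.8–75.7% relative to PODS. Training, however, adds up many updates. Errors with mean zero average out, errors with nonzero mean accumulate, and $R$ does not distinguish between them.

Bias alone does not settle the matter. Full-group GRPO is already biased, yet with binary rewards it ascends an increasing transform of the success probability (Davis & Recht, 2025). A gradient-aware filter might also have a sensible hidden objective, or its bias might move the solution only slightly.

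We ask: *among all ways of selecting or reweighting the responses in a group, which ones can be trusted throughout training?* We make three contributions:

- **We classify all bounded-weight rules.** Every rule that is not a policy gradient for a group reward can destroy almost all of the attainable reward (Theorem 1). This holds for every group size, parameter dimension, and finite reward set.
- **We characterize when directional agreement suffices.** With binary rewards, direction must be exact in conditional mean, and scale may depend only on the rewards (Theorem 2). The audit's five baselines satisfy this condition and its two gradient criteria do not. Joint-error selection unlearns even with a one-parameter linear-softmax policy (Theorem 4).
- **We use gradient information without introducing bias.** A randomized filter reproduces $g_F$ exactly in conditional mean under any sketch. With exact gradients, it also satisfies a spectral error bound (Theorem 5).

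## 2 Related Work

**Objectives of group-based updates.** REINFORCE (Williams, 1992) extends to objectives of several samples with leave-one-out baselines (Mnih & Rezende, 2016; Tang et al., 2025). Davis & Recht (2025) compute the objective induced by reward-only weights under binary rewards, and Thrampoulidis et al. (2025) relate advantage shaping to surrogate rewards. These works show that particular families have objectives. Gholipour et al. (2026, Section 6.3) raise the general question of what a modified rollout process optimizes. We prove the converse to the known constructions, over a class that allows arbitrary dependence on gradients. We know of no earlier classification of this class.

**Failures of biased updates.** Nota & Thomas (2020) show that a common discounted update is not a gradient and can converge to a worst policy. Sign updates and clipping can also prevent convergence (Karimireddy et al., 2019; Koloskova et al., 2023). Each of these counterexamples is built for one rule. Our construction applies to every rule outside an explicit family.

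**Mathematical tools.** Our linearity argument adapts the oscillation proof used to classify null Lagrangians (Ball et al., 1981). The recovery of the baseline is a version of Hoeffding's (1977) description of unbiased estimators of zero under moment constraints. Our filter combines the martingale rounding of the cube method (Deville & Tillé, 2004) with eigenvector steps in the spirit of Larsen (2019). We prove the versions we need.

## 3 Preliminary Study: A Smaller Error Can Create a False Signal

Consider sixteen responses with exactly one success, of which eight are retained. One uniformly chosen response has score gradient $z\ne0$, and all others have score gradient zero. The outlier carries no information about reward. Table 1 follows from Equation (1) below.

Table 1: **Coefficient of $z$ in the update.** Advantages are recomputed within the retained subset.

| Rule | Outlier succeeds (prob. 1/16) | Outlier fails (prob. 15/16) | Mean | Mean $R$ |
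|---|---|---|---|---|
| Full group | $0.242$ | $-0.016$ | $0$ | $0$ |
| Reward variance | $0.331$ | $-0.047$ with prob. 7/15, otherwise $0$ | $0$ | $2.13$ |
| Joint error | $0.331$ | $0$ | $0.021$ | $0.95$ |

Joint-error selection keeps the outlier when it succeeds and ignores it when it fails. It more than halves $R$, but it reinforces a direction unrelated to reward. We next show that any defect of this kind can be sustained for an entire training run.

## 4 METHOD

### 4.1 Update rules and subset filters

Fix a group size $n\ge2$, a dimension $d\ge1$, and a finite reward set $Q\subset[0,1]$ containing $0$ and $1$. A *record* $\xi_i=(q_i,z_i)$ consists of a reward and a score $z_i=\nabla_\theta\log\pi_\theta(y_i\mid x)$. For one-token responses, which suffice for all our counterexamples, this equals the token-averaged score used in the audit.

A *rule* maps a group $\xi=(\xi_1,\dots,\xi_n)$ and private randomness, measurably, to weights $w\in[-W,W]^n$. Its update is $g=\sum_iw_iz_i$, and its *mean update* is $u(\xi)=\mathbb E[g\mid\xi]$. Responses are sampled independently, so shuffling them does not change the law of training. We always include this shuffle, which makes $u$ symmetric.

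A *filter* retains a subset $S$ of size $k$, where $2\le k<n$, and recomputes the GRPO advantages within it. A set is *mixed* if it contains both a success and a failure. For binary rewards, a mixed subset with $j$ successes gives

$$
g_S=\lambda(j/k)\,(\bar z_{S,+}-\bar z_{S,-}),\qquad
\lambda(p)=\frac{p(1-p)}{\sqrt{p(1-p)}+\varepsilon_a},\qquad \varepsilon_a=10^{-6}. \tag{1}
$$

The bars denote averages over retained successes and failures. Other subsets give zero. Likewise, a mixed group with $h$ successes has $g_F=\lambda(h/n)(\bar z_+-\bar z_-)$.

Given a linear sketch $P$, *joint-error selection* minimizes $\|P(g_S-g_F)\|$. *Cosine selection* maximizes the cosine between $Pg_S\neq0$ and $Pg_F$. Exact geometry means $P=I$.

### 4.2 Environments and training

An *environment* is a distribution on finitely many prompts. Each prompt has finitely many responses, with rewards in $Q$, and a smooth positive policy $\pi_\theta$. The first two derivatives of $\log\pi_\theta$ are bounded on $\mathbb R^d$. Write $J(\theta)$ for expected reward and $m(\theta)=\mathbb E[g\mid\theta]$ for the *drift*. Training draws a fresh prompt and group at each step:

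$$
\theta_{t+1}=\theta_t+\eta_tH_tg_t,\qquad \sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2<\infty. \tag{2}
$$

The step sizes are positive and deterministic. Plain training has $H_t=I$. A *$\Lambda$-bounded preconditioner* is a symmetric matrix with $I\preceq H_t\preceq\Lambda I$, chosen before the sample at step $t$.

A rule *collapses* if, for every $\varepsilon>0$, there is an environment with $\sup J\ge1-\varepsilon$ in which plain training satisfies $\limsup_tJ(\theta_t)\le\varepsilon$ almost surely, for every initialization and every step-size sequence in (2).

### 4.3 Group policy gradients

A rule is a *group policy gradient* if there are symmetric real functions $f$ and $b$ such that, on every group,

$$
u(\xi)=\sum_{i=1}^n\big(f(q_1,\dots,q_n)-b(\xi_{-i})\big)z_i. \tag{3}
$$

The group reward $f$ depends only on rewards. The baseline $b$ may depend on the rewards and scores of the other $n-1$ responses. Since scores have mean zero, the drift is $\nabla F$, where $F(\theta)=\mathbb E_\theta f(q_1,\dots,q_n)$.

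Let $f_h$ be the value of $f$ on $h$ ones and $n-h$ zeros. The rule is *increasing* if $f_0\le\dots\le f_n$ and $f_0<f_n$. On a binary prompt with success probability $p$, its objective is

$$
\varphi(p)=\sum_h\binom nh p^h(1-p)^{n-h}f_h, \tag{4}
$$

and an increasing rule has $\varphi'>0$ on $(0,1)$. REINFORCE is increasing for every $Q$. Full-group GRPO is increasing when $Q=\{0,1\}$.

### 4.4 A dichotomy for all rules

**Theorem 1** (Policy gradient or collapse)**.**

*(a) Under plain training with a group policy gradient, for every environment, initialization, and $\delta>0$,*

$$
\Pr\Big(\inf_tF(\theta_t)\ge F(\theta_0)-\delta\Big)\to1\quad\text{as}\quad\sum_t\eta_t^2\to0.
$$

*If $f_0<f_n$, the rule does not collapse.*

*(b) Every rule that is not a group policy gradient collapses. Moreover, fix $\varepsilon\in(0,1)$, $\Lambda\ge1$, and any increasing group policy gradient as a comparator. There is one environment in which, almost surely,*

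$$
\limsup_tJ(\theta_t)\le\varepsilon\ \text{ under the rule},\qquad
\liminf_tJ(\theta_t)\ge1-\varepsilon\ \text{ under the comparator}.
$$

*Both conclusions hold for every initialization, step-size sequence, and $\Lambda$-bounded preconditioning.*

Part (b) requires no lower bound on the size of the defect. The environment depends on the rule, and a small defect may make the collapse slow.

**Proof sketch.** Averaging shifted copies of a periodic policy produces an almost constant drift. A group policy gradient gives zero, because the gradient of a periodic function has mean zero. If another rule gives a nonzero drift, an $\varepsilon$ fraction of such prompts pushes the parameters indefinitely in a direction that ruins the remaining prompts.

Suppose instead that every such drift vanishes. Rapidly oscillating policies force the expected update to be linear in the scores. Symmetry within reward classes removes all dependence on individual responses, and loops in the space of reward distributions yield a group reward $f$. A polynomial division then recovers $b$ and gives (3) on every individual group. Appendices A.1–A.3 contain the proof.

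## 5 Consequences for Rollout Filtering

Sections 5.1–5.3 assume binary rewards.

### 5.1 Q1: When is directional agreement sufficient?

Consider the following condition on mixed groups with $h$ successes:

$$
\mathbb E[g_S\mid\xi]=c_h\,g_F,\qquad\text{for constants }c_1,\dots,c_{n-1}\ge0. \tag{5}
$$

A filter is *translation invariant* if adding one vector to all scores leaves its selection law unchanged. By (1), every criterion computed from the rewards, the candidates $g_S$, and $g_F$ has this property.

**Theorem 2** (Exact criterion for filters)**.**

*(a) A translation-invariant filter whose mean update is not identically zero avoids collapse if and only if (5) holds on every mixed group.*

*(b) If $d\ge n$, any filter that avoids collapse satisfies (5) on every mixed group with linearly independent scores.*

A scale mismatch determined by the rewards only changes the increasing transform $\varphi$. Any other conditional bias of a translation-invariant filter permits collapse.

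**Corollary 3** (Classification of selection criteria)**.**

*(i) Every reward-only filter that sometimes retains a mixed subset avoids collapse. This includes uniform, percentile, highest-reward, PODS, and CPPO selection.*

*(ii) An order-independent criterion collapses if, on even one group with linearly independent scores, its optimal subset is unique and mixed.*

*(iii) For $n=16$, $k=8$, and $d\ge16$, cosine and joint-error selection both collapse. This holds in exact geometry and under every fixed sketch of rank at least two.*

Part (ii) shows that a better deterministic score cannot solve the problem. A useful filter has to randomize among subsets.

### 5.2 Q2: Does unlearning require an oscillating policy?

The construction in Theorem 1 must handle arbitrary rules. For joint-error selection, a linear-softmax policy suffices.

**Theorem 4** (Linear-softmax unlearning)**.** *Let $n=16$, $k=8$, and $0<\varepsilon<1/4$. There are two prompts with policies $\pi_\theta(y)\propto\nu_y e^{\theta x_y}$, $\theta\in\mathbb R$, and an initialization with $J(\theta_0)\ge1-2\varepsilon$, for which each of the following has probability tending to one under plain training as $\sum_t\eta_t^2\to0$:*

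- *Full-group GRPO keeps $J(\theta_t)\ge1-2\varepsilon$ for all $t$.*
- *Exact joint-error selection, with any tie-breaking, has $J(\theta_t)\le2\varepsilon$ for all sufficiently large $t$.*

The selector attains the smallest possible reconstruction error on every group in this run. The construction sustains the mechanism of Table 1 through highly unequal score norms. Norm heterogeneity is also one of the two conditions under which the audit reports its larger gains.

### 5.3 Q3: Can a filter use gradients without bias?

Let $k$ be even. The following procedure handles a mixed group. On any other group, it may return any subset.

**Algorithm 1** Unbiased balanced filtering

1. Draw $j\in\{\lfloor kh/n\rfloor,\lceil kh/n\rceil\}$ so that $\mathbb E\lambda(j/k)=\lambda(h/n)$. If $j\in\{0,k\}$, set all $v_i=0$ and return any subset with $j$ successes.
2. For successes, set $x_i=j/h$ and $v_i=\lambda(j/k)(z_i-\bar z_+)/j$. For failures, set $x_i=(k-j)/(n-h)$ and $v_i=-\lambda(j/k)(z_i-\bar z_-)/(k-j)$.
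3. If $x$ has fractional coordinates, consider the unit vectors $\zeta$ supported on them that sum to zero in each reward class. Choose one minimizing $\|P\sum_i\zeta_iv_i\|$.
4. Move $x$ to a random endpoint of the segment $(x+\mathbb R\zeta)\cap[0,1]^n$, with probabilities that preserve its mean.
5. Repeat Steps 3–4 until $x$ is integral, and return $S=\{i:x_i=1\}$.

The procedure needs at most $n$ eigenvector computations on matrices of size at most $n$.

**Theorem 5** (Fidelity without bias)**.** *For every sketch and every group, Algorithm 1 satisfies $\mathbb E[g_S\mid\xi]=g_F$. It therefore has the same objective as full-group GRPO.*

*In exact geometry, let $s_1\ge s_2\ge\cdots$ be the singular values of $[v_1,\dots,v_n]$, and let $\Gamma=\max_i\|v_i\|$. Then*

$$
\mathbb E\|g_S-g_F\|^2\le \operatorname{Var}\!\big(\lambda(j/k)\big)\|\bar z_+-\bar z_-\|^2
+\frac14\,\mathbb E_j\Big[6\Gamma^2+\sum_{\ell\ge1}\Big(1+\frac2\ell\Big)\min\{s_\ell^2,\Gamma^2\}\Big]. \tag{6}
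$$

*In particular, fix $G>0$ and let $n=2k$ and $h=k$. Consider groups whose scores lie in $\mathbb R^r$, within distance $G$ of their class means. As $r\to\infty$ with $r\le k$, the worst-case mean squared error of Algorithm 1 and the worst-case squared error of the best subset both equal*

$$
(1+o(1))\,\frac{a_\varepsilon^2G^2r}{n^2},\qquad a_\varepsilon=(1+2\varepsilon_a)^{-1}. \tag{7}
$$

Reward-only selection has worst-case error of order $1/n$ already in dimension two (Anonymous, 2026, Theorem 3). In this regime, the full leading-order gain from gradient information is available without bias.

**A small change to the audited selector.** Suppose advantages are fixed from the full group and $k=n/2$. Then $g_S+g_{S^c}=2g_F$, as observed by Anonymous (2026). The minimizers of $\|P(g_S-g_F)\|$ are therefore closed under complementation, and a uniformly random minimizer is exactly unbiased. This variant avoids collapse, although the recomputed-advantage variant collapses.

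### 5.4 Q4: What changes with graded rewards?

Theorem 1 also applies to the unfiltered rule. For a reward-only rule, let $w(a,a')$ be the first response's mean weight at rewards $(a,a',0,\dots,0)$. Taking $z_1=e_1$ and all other scores zero in (3) shows that $w(a,a')-w(a',a)$ must have the form $b(a)-b(a')$.

For GRPO with $n=16$, sixteen times this difference is approximately $4.13$ at $(1,0)$, $1.90$ at $(1,\tfrac12)$, and $4.13$ at $(\tfrac12,0)$. These values are not additive, so GRPO itself collapses when $\tfrac12\in Q$. Removing the standard-deviation normalization restores (3), with $f=(n-1)n^{-2}\sum_iq_i$. The fixed-advantage selector above preserves that objective for every $Q$.

## 6 Conclusion

Whether a filter preserves learning is decided by its conditional mean. Among bounded-weight rules, only group policy gradients can avoid collapse. An audit should therefore test conditional bias first, and use reconstruction error to compare the filters that pass.

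These are worst-case results. They do not estimate how often or how quickly collapse occurs in language-model training, and the constants in Theorem 4 are extreme. The classification does not cover rules that keep memory across steps, couple different groups, or read log-probabilities.

### AI USE STATEMENT

An AI system derived the results and wrote this manuscript. The proofs have not been checked by a proof assistant.

# Appendix

# A PROOFS

Appendix A.1 proves Theorem 1(a). Propositions 7 and 8 together prove Theorem 1(b). The remaining subsections treat filters. *Periodic* means $\mathbb Z^d$-periodic, and unmarked integrals are over $[0,1]^d$.

## A.1 Group policy gradients do not collapse

*Proof of Theorem 1(a).* In a fixed environment, the updates are bounded and $F$ has bounded gradient and Hessian. Taylor's theorem gives

$$
F(\theta_T)\ge F(\theta_0)+\sum_{t<T}\eta_t\|\nabla F(\theta_t)\|^2+M_T-C\sum_t\eta_t^2,
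$$

where $M_T=\sum_{t<T}\eta_t\langle\nabla F(\theta_t),g_t-m(\theta_t)\rangle$ is a martingale with $\mathbb EM_T^2\le C\sum_t\eta_t^2$. Doob's maximal inequality proves the first claim.

Since $Q$ is finite, the probability that a reward differs from one is at most a constant times $1-J$. The probability that it differs from zero is at most a constant times $J$. A union bound over the group gives

$$
|F-f_n|\le C'(1-J),\qquad |F-f_0|\le C'J,
$$

where $C'$ depends only on $n,Q,f$. Choose $\varepsilon$ with $3C'\varepsilon<f_n-f_0$. In an environment witnessing collapse, start at a point with $J\ge1-2\varepsilon$. Then $\limsup_tF(\theta_t)\le F(\theta_0)-(f_n-f_0-3C'\varepsilon)$ almost surely, for every step-size sequence. This contradicts the first claim. □

## A.2 A sustained drift forces collapse

Fix a rule. Call $D\in\mathbb R^d$ *sustainable* if, for every $\delta>0$, some environment with periodic policies satisfies $\sup_\theta\|m(\theta)-D\|\le\delta$.

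**Lemma 6** (Averaging shifts)**.** *Suppose a periodic prompt has drift $m$ with $\|m-\widetilde m\|\le\omega$ everywhere, where $\widetilde m$ and $\omega$ are periodic and Riemann integrable. For every $\delta>0$, some periodic environment has drift everywhere within $\int\omega+\delta$ of $\int\widetilde m$.*

*Proof.* Give equal probability to the $K^d$ prompts with policies $\pi_{\theta+i/K}$, where $i\in\{0,\dots,K-1\}^d$. For every $\theta$, the shifted points modulo one meet each cell of the standard grid exactly once. The averages of $\widetilde m$ and $\omega$ are therefore Riemann sums. They converge to the integrals uniformly in $\theta$ as $K\to\infty$. □

**Proposition 7.** *If some $D\ne0$ is sustainable, all conclusions of Theorem 1(b) hold.*

*Proof.* Put $v=D/\|D\|$ and $\delta=\|D\|/(4\Lambda)$. Let $\varphi$ be the comparator's function (4). We combine three components.

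**Periodic prompts.** Take a periodic environment whose drift under the rule is within $\delta$ of $D$. Let $F_1$ be the comparator's objective on it, and put $\bar F=\int F_1$. Averaging shifted copies preserves the drift bound and $\bar F$. It also makes $F_1-\bar F$ and its gradient uniformly as small as desired.

**A compensating prompt.** This prompt has one success and one failure, with success probability

$$
\varphi^{-1}\big(\varphi(1/2)+\bar F-F_1(\theta)\big).
$$

Since $\varphi'(1/2)>0$, enough averaging makes this a smooth periodic policy with scores of norm at most $\delta/(nW)$. Its drift under the rule then has norm at most $\delta$. Its comparator objective and $F_1$ sum to a constant.

**A target prompt.** This prompt also has one success and one failure, with success probability

$$
p(\theta)=\big(1+e^{\kappa\langle v,\theta\rangle}\big)^{-1},\qquad\kappa=\frac{\varepsilon\delta}{2nW}.
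$$

Its scores have norm at most $\kappa$, so its drift under the rule has norm at most $\varepsilon\delta/2$.

Give the components probabilities $\varepsilon/2$, $\varepsilon/2$, and $1-\varepsilon$. Then $(1-\varepsilon)p\le J\le\varepsilon+p$, and in particular $\sup J\ge1-\varepsilon$. Under either training rule,

$$
\langle v,\theta_T\rangle=\langle v,\theta_0\rangle+\sum_{t<T}\eta_t\langle v,H_tm(\theta_t)\rangle+M_T, \tag{A.1}
$$

where $M_T$ is an $L^2$-bounded martingale and hence converges almost surely.

Under the given rule, $\|m-\varepsilon D/2\|\le3\varepsilon\delta/2$. Consequently,

$$
\langle v,H_tm\rangle\ge\frac\varepsilon2\big(\|D\|-3\Lambda\delta\big)=\frac{\varepsilon\|D\|}8.
$$

Thus $\langle v,\theta_t\rangle\to+\infty$ and $p(\theta_t)\to0$.

Under the comparator, $m=(1-\varepsilon)\varphi'(p)\nabla p=-c(\langle v,\theta\rangle)v$ for a continuous positive function $c$. The sum in (A.1) is nonincreasing, so $\langle v,\theta_t\rangle$ has a limit in $[-\infty,\infty)$. A finite limit would keep $c$ bounded away from zero and send the sum to $-\infty$. The limit is therefore $-\infty$, and $p(\theta_t)\to1$. □

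## A.3 Rules without a sustained drift

**Proposition 8.** *If no nonzero vector is sustainable, the rule is a group policy gradient.*

*Proof.* Let $Y$ be a finite set with rewards $q_y$, masses $\pi_y$, and scores $z_y$. Arrange the scores as the rows of a matrix $Z$, and define

$$
U(\pi,Z)=\sum_{y_1,\dots,y_n\in Y}\pi_{y_1}\cdots\pi_{y_n}\,u\big((q_{y_1},z_{y_1}),\dots,(q_{y_n},z_{y_n})\big).
$$

This is a homogeneous polynomial of degree $n$ in $\pi$, and it depends only on the induced measure on records. For a probability vector $\pi$,

$$
\|U(\pi,Z)\|\le nW\sum_y\pi_y\|z_y\|. \tag{A.2}
$$

Call $Z$ *centered* if $\sum_y\pi_yz_y=0$. In Steps 1 and 2, fix a positive probability vector $\pi$ and put $\mathcal H=\{\zeta\in\mathbb R^Y:\sum_y\pi_y\zeta_y=0\}$.

**Step 1: Periodic score fields have zero mean update.** Let $\psi:\mathbb R^d\to\mathcal H$ be continuous, periodic, and affine on each of finitely many polyhedral pieces of the unit cube. On a boundary between pieces, let $\nabla\psi$ be the gradient of any adjacent piece. We claim that

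$$
\int U(\pi,\nabla\psi(\theta))\,d\theta=0. \tag{A.3}
$$

Let $C\ge1$ bound every $\|\nabla\psi_y\|$, and fix $\delta\in(0,1)$. Mollification gives a smooth periodic map $\widetilde\psi$ into $\mathcal H$ with the same gradient bound. We can arrange that $\nabla\widetilde\psi=\nabla\psi$ outside a periodic polyhedral set $E$ of volume at most $\delta$ per unit cube.

For a large integer $N$, define

$$
\pi_\theta(y)=(1-\delta)\pi_y\exp\big(\widetilde\psi_y(N\theta)/N\big),
$$

and assign the remaining probability to an extra response $*$ of reward zero. The score of $y\in Y$ is exactly $\nabla\widetilde\psi_y(N\theta)$, so no continuity of the rule will be needed.

As $N\to\infty$, we have $\pi_\theta(y)\to(1-\delta)\pi_y$ and $\pi_\theta(*)\to\delta$ uniformly. Since $\sum_y\pi_y\nabla\widetilde\psi_y=0$,

$$
\nabla\pi_\theta(*)=-(1-\delta)\sum_y\pi_y\big(e^{\widetilde\psi_y(N\theta)/N}-1\big)\nabla\widetilde\psi_y(N\theta)\longrightarrow0
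$$

uniformly as well. For large $N$, the policy is therefore positive, all scores have norm at most $C$, and the response law is within total variation $2\delta$ of $\pi$. Updates have norm at most $nWC$, so

$$
\|m(\theta)-U(\pi,\nabla\psi(N\theta))\|\le2nWC\big(2n\delta+\mathbf 1_E(N\theta)\big).
$$

The comparison field and the bound are both piecewise constant. Lemma 6 and the arbitrariness of $\delta$ show that the integral in (A.3) is sustainable. Hence it is zero.

**Step 2: The mean update is linear in centered scores.** Write $L(Z)=U(\pi,Z)$ and $\tau(t)=\operatorname{dist}(t,\mathbb Z)$. For centered $Z$, the map

$$
\psi(\theta)=Z\,(\tau(\theta_1),\dots,\tau(\theta_d))^{\mathsf T}
$$

takes values in $\mathcal H$ and has gradient $Z$ on $\Omega=(0,1/2)^d$. Fix $\zeta\in\mathcal H$ and a coordinate $i$. On $\Omega$, add the perturbation

$$
\zeta\,\min\{\tau(N\theta_i)/N,\ \operatorname{dist}_\infty(\theta,\partial\Omega)\},
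$$

and repeat it periodically. The new map is again admissible in Step 1. Outside a boundary layer of volume $O(1/N)$, its gradient on $\Omega$ takes the two values $Z\pm\zeta e_i^{\mathsf T}$, on volumes that agree up to $O(1/N)$. Its gradient is uniformly bounded on the layer.

Subtract the two instances of (A.3), use (A.2) on the layer, and let $N\to\infty$. This gives

$$
2L(Z)=L(Z+\zeta e_i^{\mathsf T})+L(Z-\zeta e_i^{\mathsf T}).
$$

A locally bounded solution of the midpoint equation on a line is affine. Thus $L$ is affine along every line with direction $\zeta e_i^{\mathsf T}$. These directions contain a basis of the centered matrices, so $L$ is separately affine in those coordinates and hence polynomial. By (A.2), it vanishes at zero and grows at most linearly. It is therefore linear.

**Step 3: Only reward-class means matter.** Fix a reward distribution $p$ with every $p_a>0$. Represent reward class $a$ by a circle of length $p_a$. Any finitely supported centered law with this reward distribution is represented by a step function on the disjoint union of these circles, with total integral zero.

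The mean update defines a functional on these step functions. It is linear, by Step 2 applied to a common refinement. It is bounded in $L^1$ by (A.2). It is also invariant under rotating the circles, because rotations preserve the law.

Average a step function over $K$ equally spaced rotations of the circles. As $K\to\infty$, the average converges in $L^1$ to the function equal to the class mean on each circle. Replacing all scores by their class means therefore leaves $U$ unchanged.

Put $\Delta_a=\sum_{y:q_y=a}\pi_yz_y$, so that $\Delta_0=-\sum_{a\ne0}\Delta_a$. For fixed $p$, we have shown that $U$ is a linear function of $(\Delta_a)_{a\ne0}$. If only one of these vectors is nonzero, all class means lie on its span, and so does $U$. A linear map that preserves every line is a scalar. Hence

$$
U=\sum_{a\ne0}C_a(p)\,\Delta_a \tag{A.4}
$$

for real coefficients $C_a(p)$.

These coefficients are polynomials. Start with reward law $p$ and all scores zero. Move mass $s$ from $(a,0)$ to $(a,e_1)$, and mass $s$ from $(0,0)$ to $(0,-e_1)$. For small $s>0$, Equation (A.4) gives $U=sC_a(p)e_1$. By its definition, $U$ is a polynomial of degree at most $n$ in $(p,s)$. Differentiating at $s=0$ shows that $C_a$ is a polynomial of degree at most $n-1$.

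**Step 4: A group reward exists.** Let $p(t)$ be a smooth loop of period one in the open simplex. Consider the prompt with response set $Q$ and policy $p(\theta_1)$. By (A.4), its drift is the continuous function

$$
e_1\sum_{a\ne0}C_a(p(\theta_1))\,p_a'(\theta_1).
$$

Lemma 6 shows that its integral is sustainable, and therefore zero. Thus the form $\sum_{a\ne0}C_a\,dp_a$ has zero integral around every loop. It equals $d\Phi$ for a polynomial $\Phi$ of degree at most $n$ in $(p_a)_{a\ne0}$.

A monomial $p_{a_1}\cdots p_{a_\ell}$ with $\ell\le n$ is the probability that the first $\ell$ rewards take those values. After symmetrization, we can therefore write $\Phi(p)=\mathbb E f(q_1,\dots,q_n)$ with $f$ symmetric. For every centered law,

$$
\mathbb E\Big[f(q)\sum_iz_i\Big]=n\sum_a\mathbb E[f\mid q_1=a]\,\Delta_a=\sum_{a\ne0}\partial_a\Phi(p)\,\Delta_a. \tag{A.5}
$$

The residual $\rho(\xi)=u(\xi)-f(q)\sum_iz_i$ thus has mean zero under every finitely supported centered law in which all rewards occur. It has the form $\sum_i\rho_i(\xi)z_i$ with bounded scalar coefficients.

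**Step 5: The residual is a baseline.** Fix a finite set $Y$ of records that includes every reward value and the records $(0,\pm e_1)$. Define $V(\pi)$ as $U$ was defined, with $\rho$ in place of $u$. Put $\mu(\pi)=\sum_y\pi_yz_y$.

For any positive $\pi$, add mass $s>0$ at the record $(0,-\mu(\pi)/s)$. The resulting measure is centered. By Step 4 and homogeneity, its residual polynomial vanishes.

Expand that polynomial. Groups without the new record contribute $V(\pi)$. The other groups have total mass $O(s)$. Within them, the terms $\rho_iz_i$ belonging to old records contribute $O(s)$, while those belonging to the new record are multiples of $\mu(\pi)$. Letting $s\to0$ gives

$$
V(\pi)\in\mathbb R\,\mu(\pi)\qquad\text{for every }\pi>0. \tag{A.6}
$$

The hyperplane $\mu_1=0$ meets the open positive orthant, and the first coordinate $V_1$ vanishes on that intersection. Hence $V_1=-nB\mu_1$ for a unique homogeneous polynomial $B$ of degree $n-1$. By (A.6), $V=-nB\mu$ wherever $\pi>0$ and $\mu_1\ne0$. This is therefore a polynomial identity.

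Write $B(\pi)=\sum\pi_{y_1}\cdots\pi_{y_{n-1}}b(y_1,\dots,y_{n-1})$ with $b$ symmetric. The symmetric function $-\sum_ib(\xi_{-i})z_i$ has polynomial $-nB\mu$. Comparing coefficients gives

$$
\rho(\xi)=-\sum_ib(\xi_{-i})z_i\qquad\text{on }Y^n.
$$

If $Y$ is enlarged, setting the new masses to zero recovers the same $B$, by uniqueness. The values of $b$ are thus consistent across all finite sets, and (3) holds on every group. □

## A.4 Classification of subset filters

*Proof of Theorem 2.* **Sufficiency in (a).** We use the reward-only calculation of Davis & Recht (2025). Under (5), the mean update assigns weight $\alpha_h=c_h\lambda(h/n)/h$ to each success and $-\beta_h=-c_h\lambda(h/n)/(n-h)$ to each failure. Put $\alpha_n=\beta_0=0$, and define

$$
f_0=0,\qquad f_h=f_{h-1}+\alpha_h+\beta_{h-1},\qquad b_h=f_h+\beta_h.
$$

Then $f_h-b_{h-1}=\alpha_h$ and $f_h-b_h=-\beta_h$, which is (3). Some $c_h$ is positive, so the rule is increasing and Theorem 1(a) applies. This direction does not use translation invariance.

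**Necessity in (a).** By Theorem 1(b), the filter is a group policy gradient. Take a finitely supported law with success probability $p\in(0,1)$ and class means $\mu_+,\mu_-$. Centering its scores leaves $u$ unchanged and gives $\Delta_1=p(1-p)(\mu_+-\mu_-)$. By (A.5),

$$
\mathbb Eu=p(1-p)\varphi'(p)\,(\mu_+-\mu_-). \tag{A.7}
$$

Let $\gamma_he_1$ be the mean update on a group with $h$ successes and scores $z_i=q_ie_1$. Equation (1) gives $\gamma_h\ge0$ and $\gamma_0=\gamma_n=0$. Applying (A.7) to these scores shows that $p(1-p)\varphi'(p)=\mathbb E\gamma_h$, where $h$ is binomial.

The symmetric function $\gamma_h(\bar z_+-\bar z_-)$, taken to be zero on unmixed groups, therefore has the same mean as $u$ under every such law. Comparing polynomial coefficients shows that the two functions coincide. This is (5) with $c_h=\gamma_h/\lambda(h/n)$.

**Part (b).** We use the following case of Gottlieb's (1966) theorem on inclusion matrices. Let $A,A'$ be disjoint sets of sizes $N-1$ and $N$. Suppose a function on the $(N-1)$-subsets of $A\cup A'$ sums to zero over the $(N-1)$-subsets of every $N$-subset. Then it vanishes at $A$.

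To see this, let $t_\ell$ be its average over subsets meeting $A$ in $\ell$ points. Averaging the hypothesis gives $\ell t_{\ell-1}+(N-\ell)t_\ell=0$ for $0\le\ell<N$. Thus every $t_\ell$ vanishes, and $t_{N-1}$ is the value at $A$.

By Theorem 1(b), the filter satisfies (3). On a linearly independent group, its mean weights must equal $f_h-b(\xi_{-i})$. Recomputed weights sum to zero, so

$$
\sum_ib(\xi_{-i})=nf_h. \tag{A.8}
$$

Define $b_0,\dots,b_{n-1}$ recursively by $hb_{h-1}+(n-h)b_h=nf_h$. We show by induction on $h$ that $b=b_h$ on every linearly independent $(n-1)$-tuple with $h$ successes.

Fix such a tuple, put $N=n-h$, and let $A$ be its failures. Since $d\ge n$, we can choose a set $A'$ of $N$ further failures such that the $h$ successes and any $N$ members of $A\cup A'$ have independent scores. Hold the successes fixed. Equation (A.8) and the induction hypothesis show that $b-b_h$ satisfies the zero-sum condition above. It therefore vanishes on the given tuple. No induction hypothesis is needed when $h=0$.

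The mean weights thus depend only on $h$ and the response's reward. They sum to zero and are nonnegative on successes, which proves (5). □

*Proof of Corollary 3.* For (i), shuffling makes the retained members of each class uniform conditional on their number. Equation (1) gives (5) with $c_h=\mathbb E\lambda(j/k)/\lambda(h/n)$, and some $c_h$ is positive.

For (ii), suppose (5) holds on the given group. Linear independence makes the subset weights equal to $c_h$ times the full-group weights. Retained responses have nonzero weights, so $c_h>0$. Discarded responses have zero weights, so $c_h=0$. This contradiction and Theorem 2(b) prove collapse.

For (iii), choose $e,e'$ with orthonormal sketches. Give the single success score $e$, and give seven failures score zero. Give the other eight failures scores $\beta e+t_ie'$, where

$$
(t_i)=(1,1,1,1,1,1,1,-7),\qquad \lambda(1/16)(1-8\beta/15)=\lambda(1/8).
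$$

The success and the seven zero-score failures reproduce $g_F=\lambda(1/8)e$ exactly. Every other mixed subset has a nonzero $e'$ component, and unmixed subsets give zero. The exact subset is therefore the strict optimum for both criteria. It remains so under a small perturbation that makes the sixteen scores independent. Part (ii) applies. □

## A.5 The linear-softmax construction

Give each response a number $Y\ge0$ and feature $-Y$, so that its score is $\mathbb EY-Y$. Put $\lambda_S=\lambda(1/8)\in(0.330,0.331)$ and $\lambda_F=\lambda(1/16)\in(0.242,0.243)$.

**Lemma 9.** *Suppose a group has one success, with value $Y_0$. Let $Y_{(1)}\ge Y_{(2)}$ be the two largest of its sixteen values. Every joint-error minimizer satisfies*

$$
g_S\le-\lambda_SY_0+3Y_{(2)}.
$$

*Proof.* Write $\bar Y$ and $\bar Y_S$ for the averages over all failures and over retained failures. Then $g_F=\lambda_F(\bar Y-Y_0)$, and the candidates are zero and the values $\lambda_S(\bar Y_S-Y_0)$. Since zero is available, a minimizer lies between zero and $2g_F$.

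Suppose first that some failure has value $Y_{(1)}$, so $Y_0\le Y_{(2)}$. If $S$ is unmixed or omits that failure, then $g_S+\lambda_SY_0\le\lambda_SY_{(2)}$. Otherwise,

$$
\lambda_S\big(Y_{(1)}/7-Y_{(2)}\big)\le g_S\le2\lambda_F\big(Y_{(1)}/15+Y_{(2)}\big).
$$

These inequalities imply $Y_{(1)}\le60Y_{(2)}$. Hence $g_S+\lambda_SY_0\le(10\lambda_F+\lambda_S)Y_{(2)}\le3Y_{(2)}$.

Now suppose $Y_0$ is strictly largest. A mixed subset again has $g_S+\lambda_SY_0\le\lambda_SY_{(2)}$. All mixed candidates lie in $[-\lambda_SY_0,0)$, while $g_F\le-\lambda_F(Y_0-Y_{(2)})<0$. Zero can therefore be optimal only if $\lambda_SY_0\ge2\lambda_F(Y_0-Y_{(2)})$. This gives $Y_0\le4Y_{(2)}$, which proves the claim in the last case. □

*Proof of Theorem 4.* **A prompt with constant success probability.** Let rewards be independent of $Y$, with success probability $10^{-3}$. Suppose two independent copies of $Y$ satisfy

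$$
\mathbb E\min(Y,Y')\le10^{-4}\,\mathbb EY. \tag{A.9}
$$

Since $Y_{(2)}$ is at most the sum of the 120 pairwise minima, Lemma 9 gives $\mathbb E[g_S\mid h=1]\le-0.29\,\mathbb EY$. On every group,

$$
|g_S|\le\tfrac12\sum_iY_i. \tag{A.10}
$$

We have $\Pr(h=1)\ge0.015$ and $\Pr(h\ge2)\le120\cdot10^{-6}$. The prompt's drift is therefore at most

$$
(-0.29\cdot0.015+8\cdot120\cdot10^{-6})\,\mathbb EY\le-\mathbb EY/300. \tag{A.11}
$$

We first use a continuous base measure, $\nu_\alpha(dy)=y^{\alpha-1}dy/\Gamma(\alpha)$, where $\Gamma$ here denotes the gamma function. For $\theta>0$, tilting by $e^{-\theta y}$ gives total mass $\theta^{-\alpha}$ and a gamma law with mean $\alpha/\theta$. The sum $T=Y+Y'$ is independent of $B=Y/T\sim\operatorname{Beta}(\alpha,\alpha)$, so

$$
\mathbb E\min(Y,Y')\le2\,\mathbb ET\;\mathbb E[B(1-B)]=\frac{2\alpha}{2\alpha+1}\,\mathbb EY.
$$

With $\alpha=10^{-5}$, condition (A.9) holds strictly for every $\theta>0$.

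**The target prompt.** Give one success the value $Y=0$ and base mass one. Give the failures base measure $\nu_\beta$, with $\beta=10^{-4}\varepsilon\alpha$. The success probability is $p(\theta)=(1+\theta^{-\beta})^{-1}$. By (A.10), the drift has absolute value at most $8\,\mathbb EY\le8\beta/\theta$.

Give the two prompts probabilities $\varepsilon$ and $1-\varepsilon$. Their total drift is at most

$$
-\frac{\varepsilon\alpha}{300\,\theta}+\frac{8\varepsilon\alpha}{10^4\,\theta}<0.
$$

**Finite response sets.** Choose $0<3\theta_-<1<\theta_+$ with $p(3\theta_-)<\varepsilon$ and $p(\theta_+)>1-\varepsilon$. Put $I=[\theta_-,3\theta_+]$ and $\theta_0=2\theta_+$.

Truncate and finely partition the two base measures to obtain finitely supported measures on $(0,\infty)$. The normalizers, $\mathbb EY$, and $\mathbb E\min(Y,Y')$ can be approximated uniformly on $I$. Our drift bounds depend only on these quantities, so the strict inequalities persist. The finite environment thus has drift at most $-c<0$ on $I$. Its target success probability is increasing on all of $\mathbb R$, and its updates are bounded.

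**Training.** Let $M_T=\sum_{t<T}\eta_t(g_t-m(\theta_t))$. When $\sum_t\eta_t^2$ is small, every step has length at most $\theta_-$. By Doob's inequality, the event $\sup_T|M_T|\le\theta_-/2$ has probability tending to one.

On this event, joint-error training cannot leave $I$ through its upper end. It must leave through the lower end, because $\sum_t\eta_t=\infty$. Each later entry into $I$ lands below $2\theta_-$, and the parameter gains at most $\theta_-$ during that visit. Thus eventually $\theta_t\le3\theta_-$ and $J(\theta_t)\le2\varepsilon$.

For full-group GRPO, the first prompt has zero drift and the target prompt has drift $\varphi'(p)p'\ge0$. On the corresponding martingale event, $\theta_t\ge\theta_+$ for every $t$. Hence $J(\theta_t)\ge(1-\varepsilon)^2\ge1-2\varepsilon$. □

## A.6 Unbiased balanced filtering

*Proof of Theorem 5.* **Feasibility and mean.** Since $k$ is even, the interval between the two possible values of $j/k$ lies on one side of $1/2$. The function $\lambda$ is monotone there, so Step 1 is possible. Both values satisfy $j\le h$ and $k-j\le n-h$.

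The sum of $x$ over each class remains an integer. A class therefore has either no fractional coordinates or at least two, and Step 3 has an admissible direction until $x$ is integral. Each move fixes another coordinate.

Conditional on $j\notin\{0,k\}$, the vector $x$ is a martingale, and initially $\sum_ix_iv_i=0$. For every value of $j$, Equation (1) gives

$$
g_S=\lambda(j/k)(\bar z_+-\bar z_-)+\sum_{i\in S}v_i. \tag{A.12}
$$

The last sum has conditional mean zero for every sketch. Step 1 then gives $\mathbb E[g_S\mid\xi]=g_F$.

**Error bound.** Condition on $j$ and take $P=I$. With $\ell+2$ fractional coordinates, where $\ell\ge1$, the admissible directions form a space of dimension at least $\ell$. The minimum of $\|\sum_i\zeta_iv_i\|^2$ over its unit sphere is at most $s_\ell^2$, by the Courant–Fischer theorem. It is also at most $(\ell+2)\Gamma^2/\ell$, by a trace bound. With two fractional coordinates, it is at most $2\Gamma^2$.

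The minimum with $N$ fractional coordinates is therefore at most $\kappa_N$, where

$$
\kappa_1=\kappa_2=3\Gamma^2,\qquad\kappa_{\ell+2}=(1+2/\ell)\min\{s_\ell^2,\Gamma^2\}.
$$

Missing singular values are zero. This sequence is nonincreasing, and we end it by setting $\kappa_{n+1}=0$.

A centered move $\tau\zeta$ decreases $\sum_ix_i(1-x_i)$ by $\mathbb E\tau^2$ in conditional expectation. Let $T_N$ be the expected sum of squared move lengths taken when at most $N$ coordinates are fractional. The potential is at most $N/4$ when that phase begins, so $T_N\le N/4$. Orthogonality of martingale increments and summation by parts give

$$
\mathbb E\Big\|\sum_{i\in S}v_i\Big\|^2
\le\sum_{N=1}^n\kappa_N(T_N-T_{N-1})
=\sum_{N=1}^n(\kappa_N-\kappa_{N+1})T_N
\le\frac14\sum_{N=1}^n\kappa_N.
$$

Together with (A.12), this proves (6).

**Sharpness.** If $n=2k$ and $h=k$, then $j=k/2$, $\lambda(1/2)=a_\varepsilon/2$, and $\Gamma\le a_\varepsilon G/k$. At most $r$ singular values are nonzero, so (6) is at most $a_\varepsilon^2G^2(r+O(\log r))/n^2$. The best subset satisfies the same bound.

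For a matching example, give every failure score $-e_1$. Give the first $r-1$ successes scores $e_1+Ge_{i+1}$, for $1\le i<r$, and give the other successes score $e_1$. Since $r\le k$, every score is within $G$ of its class mean.

Let the best subset contain $j$ successes. Its error tends to zero by the upper bound. The first coordinate of $g_S-g_F$ is $2(\lambda(j/k)-\lambda(1/2))$, so $j/k\to1/2$. Each success then has subset weight zero or $(1+o(1))a_\varepsilon/k$, while its full-group weight is $a_\varepsilon/(2k)$. Each of the other $r-1$ coordinates contributes at least $(1-o(1))a_\varepsilon^2G^2/n^2$ to the squared error. This proves (7). □
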